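\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Sharp rates for the recovery of choice axioms in reinforcement learning with finite memory and bounded payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Perepelitsa's choice model RL($k$), a subject evaluates alternatives by a fixed prior and the outcomes of the last $k$ trials. The model was solved for $k=1$, and an informal argument indicated that Luce's choice axiom is recovered as $k\to\infty$. For bounded priors and responses and a smooth increasing scale function, we prove an expansion of the long-run choice probabilities to all orders in $1/k$. With three or more alternatives, the largest violation of the choice axiom has exact order $k^{-2}$ for the logit scale and $k^{-1}$ for every other scale.

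We then consider binary preferences over bounded lotteries, with the logit scale and priors equal to expected payoffs. The largest Allais-type reversal has exact order $k^{-2}$, and the strongest preference cycle has exact order $k^{-3}$. Framing effects and violations of stochastic dominance are smaller than any power of $1/k$. The bound on payoffs is essential: without it, for every $k\ge2$ there are cycles whose three choice probabilities are arbitrarily close to $1$, $k/(k+1)$ and $1$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The classical theories of choice rest on consistency requirements. In the expected utility theory of von Neumann and Morgenstern (1947), preferences are transitive and are preserved when both lotteries are mixed with a third. In the probabilistic theory of Luce (1959), the odds between two alternatives do not depend on what else is offered. For positive probabilities this requirement, Luce's choice axiom (LCA), says that choice probabilities are proportional to the values of a fixed scale.

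Learning theory, going back to Bush and Mosteller (1955), derives choice probabilities from experience, and one can ask whether the result satisfies these axioms. Perepelitsa (2019a,b) studied this question for a subject who remembers only the last $k$ trials. For $k=1$ he found the long-run choice probabilities explicitly. He showed that they violate LCA, transitivity and independence, that they distinguish gains from losses, and that they respect stochastic dominance. For large $k$ he argued informally, from the law of large numbers, that LCA is restored. We know of no earlier estimate of the rate, and no analysis of these violations for $k\ge2$.

The difficulty is that remembered outcomes determine which outcomes are sampled next. This feedback is known to produce risk aversion, the hot stove effect; see March (1996), Denrell and March (2001), and Haupt and Narayanan (2022). In particular, Denrell (2007) obtained a variance penalty in the long-run logit choices of a learner who updates only the estimate of the chosen alternative. The related bias of sample means was analyzed by Nie et al.\ (2018), Shin et al.\ (2019), and Wang et al.\ (2026). Xu and Yun (2019) and Fudenberg et al.\ (2026) describe long-run choice when memories are lost or recalled at random, and Osawa (2026) derives variance corrections to logit choice from finite samples in games. In RL($k$) all alternatives compete for places in one window of $k$ trials, and these results do not apply to it directly.

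In section \ref{sec1} we state the main theorem, an expansion of the RL($k$) probabilities to all orders in $1/k$ for bounded data and a smooth scale function. It gives the exact rate at which LCA is recovered, and this rate singles out the logit scale. In section \ref{sec2} we turn to logit preferences over bounded lotteries, with priors equal to expected payoffs. The anomalies of the case $k=1$ disappear at different speeds: $k^{-2}$ for independence, $k^{-3}$ for transitivity, and faster than any power for framing. We also show that strong cycles exist for every $k\ge2$ when payoffs are unrestricted. The technical proofs are in the appendix.

\section{The choice model with $k$-period memory}
\label{sec1}

\subsection{Responses and long-run frequencies}

Let $T$ be a set of $q$ alternatives. Alternative $i$ has a prior $U_i^0$, and each selection of $i$ produces an independent copy of a random response $\xi_i$. The subject chooses repeatedly from a menu $S\subseteq T$ with at least two elements. Write $I_t$ for the choice at trial $t$, $\xi(t)$ for the response to it, and $N_i(t)$ for the number of selections of $i$ in trials $t-k,\dots,t-1$. Given the past, $I_t=i$ with probability
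\begin{equation}\label{model}
\pi_i(t)=\frac{\Phi(U_i(t))}{\sum_{j\in S}\Phi(U_j(t))},\qquad
U_i(t)=U_i^0+\frac1{N_i(t)}\sum_{s=t-k}^{t-1}\mathbf 1_{\{I_s=i\}}\xi(s),
\end{equation}
where $U_i(t)=U_i^0$ if $N_i(t)=0$. This is the model of Perepelitsa (2019b, section 2). The appendix of that paper averages over the responses anew at each step, which gives the same long-run probabilities when $k=1$. For $k\ge2$ a response in \eqref{model} influences several decisions, so we keep the responses in the state.

We assume that $\Phi:\mathbb R\to(0,\infty)$ is $C^\infty$ and strictly increasing, and we put $\psi=\log\Phi$. The data are \emph{$B$-bounded} if $|U_i^0|\le B$ and $|\xi_i|\le B$ for all $i$, where $B>0$. In that case $\pi_i(t)\ge c$ for a constant $c=c(\Phi,B,q)>0$.

The last $k$ pairs $(I_s,\xi(s))$ form a Markov chain. Its $k$-step kernel dominates $(c|S|)^k$ times the law of $k$ trials with uniform choices. By Doeblin's theorem the chain has a unique stationary law, and the frequency of $i$ converges almost surely to
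\[
\bar P^k_S(i)=\E[\pi_i(0)],
\]
computed for the stationary process.

Constants in $O(\cdot)$ may depend on $\Phi$, $B$, $q$ and the order of an expansion, but not on $k$ or on the $B$-bounded data. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for all large $k$.

\subsection{Expansion for long memory}

Put
\[
m_i=\E\xi_i,\quad v_i=U_i^0+m_i,\quad
p_i=\frac{\Phi(v_i)}{\sum_{j\in S}\Phi(v_j)},\quad
\mu_{i,n}=\E(\xi_i-m_i)^n,
\]
and write $\sigma_i^2=\mu_{i,2}$ and $\kappa_i=\mu_{i,3}$. For $n\ge2$, give $\mu_{i,n}$ the \emph{weight} $n-1$. The weight of a product of moments is the sum of their weights.

\begin{theorem}\label{main}
For every $M\ge1$, uniformly over $B$-bounded data,
\[
\bar P^k_S(i)=p_i+\sum_{r=1}^M\frac{A_{i,r}}{k^r}+O(k^{-M-1}).
\]
Here $A_{i,r}$ is a polynomial in the central moments whose monomials have weights between $1$ and $r$, with coefficients that are smooth functions of $(v_j)_{j\in S}$. The first of these polynomials is
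\begin{equation}\label{A1}
A_{i,1}=\sum_{j\in S}p_i(\delta_{ij}-p_j)\theta_j,\qquad
\theta_j=\frac{\sigma_j^2}{2}\left(\frac{\psi''(v_j)}{p_j}-\psi'(v_j)^2\right).
\end{equation}
If $\Phi(u)=e^u$, all coefficients depend only on the differences $v_j-v_l$, and the coefficient of $\kappa_j$ in $A_{i,2}$ is
\begin{equation}\label{A2}
p_i(\delta_{ij}-p_j)\chi(p_j),\qquad \chi(p)=\frac{3p-1}{12p^2}.
\end{equation}
\end{theorem}

The proof is in sections \ref{app1} and \ref{app2}. Taking logarithms gives
\begin{equation}\label{odds}
\log\frac{\bar P^k_S(i)}{\bar P^k_S(j)}=\psi(v_i)-\psi(v_j)+\frac{\theta_i-\theta_j}{k}+O(k^{-2}).
\end{equation}

The subject remembers about $kp_j$ responses to $j$, so one expects a correction of size $1/(kp_j)$, which depends on the menu. By \eqref{A1}, this dependence survives only through $\psi''$. For the logit scale $\Phi(u)=e^{u/\beta}$ it cancels, and
\begin{equation}\label{mv}
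\bar P^k_S(i)=
\frac{\exp\big(v_i/\beta-\sigma_i^2/(2k\beta^2)\big)}
{\sum_{j\in S}\exp\big(v_j/\beta-\sigma_j^2/(2k\beta^2)\big)}+O(k^{-2}).
\end{equation}
Thus the logit model is in general at distance of order $1/k$ from its limit, but it is much closer to a Luce model with a mean--variance scale.

\subsection{Luce's choice axiom}

We measure the failure of LCA by
\[
D_k=\sup\left|\log\frac{\bar P^k_S(i)}{\bar P^k_S(j)}-\log\frac{\bar P^k_{S'}(i)}{\bar P^k_{S'}(j)}\right|,
\]
where the supremum is over $B$-bounded data, menus $S,S'\subseteq T$ and alternatives $i,j\in S\cap S'$.

\begin{theorem}\label{lca}
Let $q\ge3$. If $\log\Phi$ is affine on $[-2B,2B]$, then $D_k\asymp k^{-2}$. Otherwise $D_k\asymp k^{-1}$.
\end{theorem}

\begin{proof}
Only the values of $\Phi$ on $[-2B,2B]$ enter \eqref{model}, so the upper bounds follow from \eqref{odds} and \eqref{mv}. For the lower bounds take $S=\{1,2\}$ and $S'=\{1,2,3\}$, give alternatives $2$ and $3$ zero priors and responses, and compare the odds of $1$ against $2$.

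If $\psi$ is not affine, choose $v_1\in(-2B,2B)$ with $\psi''(v_1)\ne0$. Take $U_1^0=m_1=v_1/2$ and $\sigma_1>0$. The two menus give different values of $p_1$, hence of $\theta_1$, and \eqref{odds} gives the lower bound.

If $\psi$ is affine, rescale so that $\Phi(u)=e^u$. Take $U_1^0=m_1=0$ and $\kappa_1\ne0$. By Theorem \ref{main}, the coefficient of $k^{-2}$ in the difference of the log-odds is
\[
\kappa_1\big(\chi(1/2)-\chi(1/3)\big)+f(\sigma_1^2)=\kappa_1/6+f(\sigma_1^2)
\]
for some polynomial $f$. It is nonzero for at least one of $\xi_1$ and $-\xi_1$.
\end{proof}

\section{Binary preferences over lotteries}
\label{sec2}

Throughout this section we use the specification of Perepelitsa (2019b, section 3). The response to a lottery $X$ is its payoff, its prior is $m_X=\E X$, and $\Phi(u)=e^{u/\beta}$. Measuring payoffs in units of $\beta$, we set $\beta=1$. Let $\bar P^k(X,Y)$ be the long-run probability of $X$ in the menu $\{X,Y\}$, and put
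\[
L_k(X,Y)=\log\frac{\bar P^k(X,Y)}{\bar P^k(Y,X)}.
\]
Then $X\succ Y$ means $L_k(X,Y)>0$, and $L_k$ measures the strength of the preference.

Let $\Delta=2(m_X-m_Y)$. For payoffs in $[-B,B]$, Theorem \ref{main} gives
\begin{equation}\label{L}
L_k(X,Y)=\Delta-\frac{\sigma_X^2-\sigma_Y^2}{2k}
+\sum_{r=2}^M\frac{\ell_r(\Delta;X,Y)}{k^r}+O(k^{-M-1}).
\end{equation}
Each $\ell_r$ is a polynomial of weight at most $r$ in the central moments, with coefficients smooth in $\Delta$. Relabeling the alternatives shows that $\ell_r(-\Delta;Y,X)=-\ell_r(\Delta;X,Y)$.

The only monomial of weight at most two that involves both lotteries is $\sigma_X^2\sigma_Y^2$, and antisymmetry excludes it from $\ell_2(0;X,Y)$. Also $\chi(1/2)=1/6$. Hence there are absolute constants $c_1,c_2$ for which the index
\[
V_k(X)=2m_X-\frac{\sigma_X^2}{2k}+\frac{c_1\sigma_X^2+c_2\sigma_X^4+\kappa_X/6}{k^2}
\]
has the following property: with $W=V_k(X)-V_k(Y)$, we have $L_k=W+O(|\Delta|k^{-2}+k^{-3})$. Since $\Delta=W+O(1/k)$,
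\begin{equation}\label{index}
L_k(X,Y)=W+O(|W|k^{-2}+k^{-3}).
\end{equation}
The values of $c_1$ and $c_2$ will not be needed.

\subsection{Intransitivity}

\begin{theorem}\label{cycles}
With the supremum taken over lotteries with payoffs in $[-B,B]$,
\[
\sup_{X,Y,Z}\min\{L_k(X,Y),L_k(Y,Z),L_k(Z,X)\}\asymp k^{-3}.
\]
More precisely, let $|\xi|\le B/2$ have mean zero, variance $\sigma^2$ and third moment $\kappa>0$. There are numbers $x_k,y_k=O(1/k)$ such that, for $X=\xi+x_k$, $Y=-\xi+y_k$ and $Z=0$, each of the three log-odds equals
\[
\frac{5\kappa\sigma^2}{108\,k^3}+O(k^{-4}).
\]
\end{theorem}

\begin{proof}
The differences $W$ sum to zero around a cycle, so one of them is nonpositive. For that pair and large $k$, \eqref{index} gives $L_k\le Ck^{-3}$. This proves the upper bound, in fact for cycles of any length.

For the lower bound, consider a pair with $W=O(k^{-3})$. Then $\Delta=(\sigma_X^2-\sigma_Y^2)/(2k)+O(k^{-2})$, and \eqref{L} becomes
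\begin{gather*}
L_k(X,Y)=W+\Omega(X,Y)k^{-3}+O(k^{-4}),\\
\Omega(X,Y)=\ell_3(0;X,Y)+\tfrac12(\sigma_X^2-\sigma_Y^2)\,\partial_\Delta\ell_2(0;X,Y).
\end{gather*}
The polynomial $\Omega$ is antisymmetric and has weight at most three. It therefore has the form
\[
\Omega=h(X)-h(Y)+\gamma(\kappa_X\sigma_Y^2-\kappa_Y\sigma_X^2)
+\gamma'(\sigma_X^4\sigma_Y^2-\sigma_Y^4\sigma_X^2).
\]
By Lemma \ref{ninth} in the appendix, $\kappa_X\sigma_Y^2$ has coefficient $1/9$ in $\ell_3(0;X,Y)$. By \eqref{A2}, $\kappa_X$ has coefficient $\chi(1/(1+e^{-\Delta}))$ in $\ell_2$, and the derivative of this function at $\Delta=0$ is $1/12$. Hence
\[
\gamma=\frac19-\frac1{24}=\frac5{72}.
\]

For the lotteries in the statement, the values of $\Omega$ do not depend on $x_k,y_k$, and their sum around the cycle is $2\gamma\kappa\sigma^2=5\kappa\sigma^2/36$. Adding a constant $x$ to a lottery adds $2x$ to its index. So we can choose $x_k,y_k=O(1/k)$ with
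\[
W+\Omega k^{-3}=\frac{5\kappa\sigma^2}{108\,k^3}
\]
for the pairs $(Y,Z)$ and $(Z,X)$. Summing around the cycle gives the same identity for $(X,Y)$. All three differences $W$ are then $O(k^{-3})$, as required.
\end{proof}

A long memory does not weaken cycles if the payoffs may be large.

\begin{theorem}\label{large}
For every $k\ge2$ and $\epsilon>0$ there are two-valued lotteries $X,Y,Z$ with
\[
\bar P^k(X,Y)>1-\epsilon,\quad
\bar P^k(Y,Z)>\frac{k}{k+1}-\epsilon,\quad
\bar P^k(Z,X)>1-\epsilon.
\]
\end{theorem}

The construction is in section \ref{app4}. In a random utility model these three probabilities sum to at most $2$, because no ranking contains all three comparisons (Block and Marschak, 1960). So for every $k\ge2$, RL($k$) is intransitive and is not a random utility model.

\subsection{The independence axiom}

Given a lottery $Z$ and $\lambda\in(0,1)$, let $X'$ be the lottery that plays $X$ with probability $\lambda$ and $Z$ otherwise. Define $Y'$ in the same way. A reversal of the type found by Allais (1953) occurs when $X\succ Y$ and $Y'\succ X'$.

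\begin{theorem}\label{allais}
With the supremum taken over $\lambda$ and over lotteries $X,Y,Z$ with payoffs in $[-B,B]$,
\[
\sup\min\{L_k(X,Y),L_k(Y',X')\}\asymp k^{-2}.
\]
\end{theorem}

\begin{proof}
Suppose $L=L_k(X,Y)>0$. Mixing multiplies $\Delta$ by $\lambda$, and
\[
\sigma_{X'}^2-\sigma_{Y'}^2=\lambda(\sigma_X^2-\sigma_Y^2)
+\lambda(1-\lambda)(m_X-m_Y)(m_X+m_Y-2m_Z).
\]
By \eqref{L}, $|\Delta|\le L+C/k$ and
\[
L_k(X',Y')=\lambda L+O(\lambda|\Delta|/k+k^{-2})\ge\lambda L(1-C/k)-Ck^{-2}.
\]
This gives the upper bound.

For the lower bound, let $X=\pm B$ with equal probabilities, let $Y=y$ and $Z=B$ be sure payments, and let $\lambda=1/2$. Choose $y$ so that $V_k(X)-V_k(Y)=B^3/(24k^2)$. Then $y=-B^2/(4k)+O(k^{-2})$, and
\[
\sigma_{X'}^2=\frac{3B^2}4,\quad \kappa_{X'}=-\frac{3B^3}4,\quad
\sigma_{Y'}^2=\frac{B^2}4+\frac{B^3}{8k}+O(k^{-2}),\quad \kappa_{Y'}=0.
\]
Substituting in the index, we find
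\begin{align*}
V_k(X')-V_k(Y')&=\frac{V_k(X)-V_k(Y)}2+\frac{B^3}{16k^2}-\frac{B^3}{8k^2}+O(k^{-3})\\
&=-\frac{B^3}{24k^2}+O(k^{-3}).
\end{align*}
By \eqref{index}, both $L_k(X,Y)$ and $L_k(Y',X')$ equal $B^3/(24k^2)+O(k^{-3})$.
\end{proof}

\subsection{Gains, losses and stochastic dominance}

For $k=1$ the subject is risk averse in gains and risk seeking in losses (Perepelitsa, 2019b, Lemma 1). Long memory removes this asymmetry.

\begin{corollary}
Let all lotteries below have payoffs in $[-B,B]$, and fix $M\ge1$.
\begin{enumerate}
\item[(a)] A common shift has effect $L_k(X+x,Y+x)-L_k(X,Y)=O(k^{-M})$.
\item[(b)] If $X$ is not constant, the sure payment $\E X$ is strictly preferred to $X$ for all large $k$, even when $X\le0$.
\item[(c)] If $X$ first order stochastically dominates $Y$, then $L_k(X,Y)\ge-Ck^{-M}$, where $C=C(B,M)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A common shift changes neither $\Delta$ nor the central moments, so \eqref{L} gives (a). It also gives $L_k(X,\E X)=-\sigma_X^2/(2k)+O(k^{-2})$, which is (b).

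For (c), couple the lotteries so that $X\ge Y$. Then $\E|X-Y|=\Delta/2$, so corresponding central moments differ by $O(\Delta)$. Since $\ell_r(0;Y,Y)=0$, formula \eqref{L} gives $L_k\ge\Delta(1-C/k)-Ck^{-M-1}$. This proves (c) for large $k$. The remaining $k$ are covered by enlarging the constant, because $L_k$ is bounded.
\end{proof}

\section{Appendix}

\subsection{Existence of the expansion}
\label{app1}

We work with the stationary process indexed by $t\in\mathbb Z$. For a sequence $f$, write $\av f_t=k^{-1}\sum_{s=t-k}^{t-1}f(s)$. The sequences
\[
e_i(t)=\mathbf 1_{\{I_t=i\}}-\pi_i(t),\qquad
\varepsilon_i(t)=\mathbf 1_{\{I_t=i\}}(\xi(t)-m_i)
\]
are bounded martingale differences. Define a map $H$ by
\[
H_i(x,y)=\frac{\Phi\big(v_i+x_i/(p_i+y_i)\big)}{\sum_{j\in S}\Phi\big(v_j+x_j/(p_j+y_j)\big)}-p_i .
\]
Since $N_i(t)/k=\av{\pi_i+e_i}_t$, whenever all $N_i(t)$ are positive we have
\begin{equation}\label{fixed}
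\pi(t)=p+H\big(\av\varepsilon_t,\ \av e_t+\av{\pi-p}_t\big).
\end{equation}

Because $H(0,y)=0$, every monomial in the Taylor series of $H$ contains a factor $x_j$. So \eqref{fixed} has a unique formal solution $\sum_{n\ge0}\pi^{[n]}$, where $\pi^{[0]}=p$ and $\pi^{[n]}(t)$ is a homogeneous polynomial of degree $n$ in the values of $e,\varepsilon$ at times in $[t-nk,t)$. Explicitly, $\pi^{[n]}$ is the part of degree $n$ of
\[
H\Big(\av\varepsilon,\ \av e+\sum_{1\le j<n}\av{\pi^{[j]}}\Big).
\]
Write $O_*(k^{-\alpha})$ for a random variable whose $L^r$ norm is $O(k^{-\alpha})$ for every finite $r$. Window averages preserve such bounds, and by H\"older's inequality the bounds multiply.

\begin{lemma}\label{approx}
For each $n\ge0$ we have $\pi^{[n]}(t)=O_*(k^{-n/2})$ and
\[
\pi(t)=\sum_{j\le n}\pi^{[j]}(t)+O_*(k^{-(n+1)/2}).
\]
\end{lemma}

\begin{proof}
Azuma's inequality shows that $\av e$ and $\av\varepsilon$ are $O_*(k^{-1/2})$. The first claim follows by induction.

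Since $\av{\pi_i}\ge c$, the same inequality shows that the event $\min_iN_i(t)<ck/2$ has probability at most $qe^{-c^2k/8}$. All variables in the statement are bounded uniformly in $k$, so this event is negligible. On its complement \eqref{fixed} holds, with arguments in the convex set $|x_i|\le2B$, $c/2\le p_i+y_i\le1$. Each derivative of $H$ is uniformly bounded on that set. In particular $|H(x,y)|\le C|x|$, which gives the second claim for $n=0$.

Both arguments of $H$ in \eqref{fixed} are therefore $O_*(k^{-1/2})$. For $n\ge1$, replace $H$ by its Taylor polynomial of degree $n$, with error $O_*(k^{-(n+1)/2})$. In the second argument replace $\pi-p$ by $\sum_{1\le j<n}\pi^{[j]}$. By induction this changes the argument by $O_*(k^{-n/2})$. It changes the polynomial by $O_*(k^{-(n+1)/2})$, because each monomial has a factor $\av{\varepsilon_j}$. Dropping the terms of degree above $n$ causes an error of the same order.
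\end{proof}

Fix $M$. By Lemma \ref{approx},
\begin{equation}\label{start}
\bar P^k_S(i)=p_i+\sum_{n=1}^{2M+1}\E\pi_i^{[n]}(0)+O(k^{-M-1}).
\end{equation}
Call an expression
\begin{equation}\label{term}
\Gamma\,k^{-d-\nu}\sum_{(t_1,\dots,t_\nu)\in\mathcal D}\E\prod_{l\in\Lambda}f_l(t_l)
\end{equation}
a \emph{term of order $d\ge0$} if it has the following form:
\begin{itemize}
\item $\Gamma$ is a smooth function of $v$ times a monomial in the central moments;
\item $\Lambda\subseteq\{1,\dots,\nu\}$, and each $f_l$ is one of the sequences $e_j,\varepsilon_j$;
\item $\mathcal D\subseteq\mathbb Z^\nu\cap[-Ck,0]^\nu$ is defined by a fixed finite list of conditions $t_l-t_{l'}\le nk$ or $t_l-t_{l'}<nk$, with $n\in\mathbb Z$ and $t_0=0$.
\end{itemize}
Such a term is $O(k^{-d})$. Each window average contributes one summation variable and one factor $1/k$. Hence the sum in \eqref{start} is a finite sum of terms of order zero that contain no moments.

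\emph{Reduction step.} Suppose $\Lambda\ne\emptyset$. Split the sum in \eqref{term} according to which of the factors $f_l$ have the latest time, and call that time $t$. If only one factor has time $t$, the expectation vanishes. If $n\ge2$ factors do, their summation variables merge into one, and the order increases by $n-1$.

The other factors are determined before trial $t$, so we may replace the product of these $n$ factors by its conditional expectation given the past. This is a polynomial in $\pi(t)$. It contains no moment if no factor is an $\varepsilon$. It vanishes if exactly one factor is an $\varepsilon$, or if $\varepsilon_j$ and $\varepsilon_l$ occur with $j\ne l$. Otherwise it is proportional to $\mu_{j,n'}$, where $n'\le n$ is the number of factors $\varepsilon_j$. So the weight of $\Gamma$ increases by at most $n-1$, with equality only in the case
\begin{equation}\label{pure}
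\E[\varepsilon_j(t)^n\mid\text{past}]=\mu_{j,n}\pi_j(t).
\end{equation}

Now replace $\pi(t)$ by $\sum_{j\le2M+1}\pi^{[j]}(t)$. The other factors are bounded and $\#\mathcal D=O(k^\nu)$, so by Lemma \ref{approx} the error is $O(k^{-M-1})$. The result is again a finite sum of terms \eqref{term}, and this substitution does not change their order.

Each step raises the order. After at most $M+1$ steps, every term has either $\Lambda=\emptyset$ or order above $M$, and we discard the latter. In each remaining term the weight is at most the order. The weight is also positive, because every monomial in \eqref{start} contains a factor $\varepsilon_j$, and such a factor can be removed only by producing a moment.

\emph{Counting.} A remaining term equals $\Gamma k^{-d-\nu}\#\mathcal D$. We show that $\#\mathcal D$ is a polynomial in $k$ of degree at most $\nu$, by the standard argument for order polynomials. Write $t_l=kn_l+r_l$ with $0\le r_l<k$. The integers $n_l$ range over a finite set independent of $k$. Once they are fixed, membership in $\mathcal D$ depends only on the relative order, with ties, of $r_0=0,r_1,\dots,r_\nu$. An order pattern with $j$ distinct nonzero values occurs $\binom{k-1}{j}$ times, which proves the claim.

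Collecting powers of $1/k$ gives the expansion in Theorem \ref{main} and the statement about weights. If $\Phi(u)=e^u$, then $H$ depends on $v$ only through $p$, so the coefficients depend only on the differences $v_j-v_l$.

\subsection{The coefficients of highest weight}
\label{app2}

A monomial of weight $r$ in $A_{i,r}$ can come only from terms in which every reduction step was of type \eqref{pure}. In these terms $k^{-\nu}\#\mathcal D$ contributes its limit, which is the volume of the rescaled region. So sums become integrals, and the coefficients can be found from a deterministic equation.

A \emph{shock} $(j,a,\tau)$ consists of an alternative, a formal amplitude and a real time. Given finitely many shocks, let $x_j(t)$ be the sum of the amplitudes of the shocks on $j$ with $\tau<t\le\tau+1$. Let $\rho(t)$ be the formal power series in the amplitudes that solves
\begin{equation}\label{fluid}
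\rho(t)=p+H\Big(x(t),\int_{t-1}^t(\rho(s)-p)\,ds\Big).
\end{equation}
We write $[a^n]$ for extraction of a coefficient.

\begin{lemma}\label{shocks}
Let $n,n'\ge2$.
\begin{enumerate}
\item[(a)] The coefficient of $\mu_{j,n}$ in $A_{i,n-1}$ is $p_j\int_{\mathbb R}[a^n]\rho_i(t)\,dt$, computed for the single shock $(j,a,0)$.
\item[(b)] For $j\ne l$, the coefficient of $\mu_{j,n}\mu_{l,n'}$ in $A_{i,n+n'-2}$ is $K_i(j,n;l,n')+K_i(l,n';j,n)$, where
\[
K_i(j,n;l,n')=p_j\int_0^\infty\!\!\int_{\mathbb R}[a^nb^{n'}]\,\rho_l(\tau)\rho_i(t)\,dt\,d\tau
\]
is computed for the shocks $(j,a,0)$ and $(l,b,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (b). The monomial arises from exactly two steps of type \eqref{pure}. Suppose the first replaces $\varepsilon_l(t_2)^{n'}$ by $\mu_{l,n'}\pi_l(t_2)$. The second must remove all the factors that are left, including those from the expansion of $\pi_l(t_2)$. These factors must therefore form $\varepsilon_j(t_1)^n$ with $t_1<t_2$. Of the resulting $\pi_j(t_1)$, only the constant $p_j$ can be kept.

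To collect these contributions, take the formal series $\pi_i(0)\pi_l(t_2)$. Set $\varepsilon_j(t_1)=ka$ and $\varepsilon_l(t_2)=kb$, and set all other values of $e$ and $\varepsilon$ to zero. The contributions add up to
\[
\mu_{j,n}\mu_{l,n'}\,k^{-(n+n'-2)}\cdot
\frac{p_j}{k^2}\sum_{t_1<t_2<0}[a^nb^{n'}]\,\pi_l(t_2)\pi_i(0).
\]
Divide time by $k$ and replace sums by integrals. The recursion \eqref{fixed} becomes \eqref{fluid}, and translating the earlier shock to time zero gives $K_i(j,n;l,n')$. The opposite order of the two steps gives the other summand. Part (a) is the same argument with one step.
\end{proof}

We can now finish the proof of Theorem \ref{main}. For one shock $(j,a,0)$, abbreviate $p_j$ to $p$ and put $g=p(1-p)$. The ratios among the other alternatives are unchanged, so
\[
\rho_i-p_i=p_i(\delta_{ij}-p_j)(\rho_j-p)/g.
\]
Both sides vanish outside $(0,1]$. On this interval $w(t)=\int_0^t(\rho_j-p)$ satisfies
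\[
w'=g\Big(\delta+\frac{1-2p}2\delta^2+\frac{1-6g}6\delta^3+\cdots\Big),\quad
\delta=\psi\Big(v_j+\frac a{p+w}\Big)-\psi(v_j),
\]
by Taylor expansion of the logistic function. Write $w=\sum_n a^nw_n$. By Lemma \ref{shocks}(a), the coefficient of $\mu_{j,n}$ in $A_{i,n-1}$ is $p_i(\delta_{ij}-p_j)\,p\,w_n(1)/g$. With the derivatives of $\psi$ taken at $v_j$,
\[
w_1=(1-p)\psi't,\qquad
w_2=\frac g{2p^2}\Big(\big(\psi''+(1-2p)\psi'^2\big)t-(1-p)\psi'^2t^2\Big).
\]
Hence $p\,w_2(1)/g=(\psi''/p-\psi'^2)/2$. The variances are the only monomials of weight one, so this proves \eqref{A1}. For $\psi(u)=u$ the next equation is
\[
w_3'=\frac g{p^3}\Big(-pw_2+w_1^2-(1-2p)w_1+\frac{1-6g}6\Big).
\]
Integration gives $w_3(1)=g(3p-1)/(12p^3)$, which proves \eqref{A2}. \qed

\subsection{The coefficient responsible for cycles}

\begin{lemma}\label{ninth}
The coefficient of $\kappa_X\sigma_Y^2$ in $\ell_3(0;X,Y)$ is $1/9$.
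\end{lemma}

\begin{proof}
Here $p_X=p_Y=1/2$. With $z=\rho_X-\rho_Y$ and $w(t)=\int_{t-1}^tz$, equation \eqref{fluid} reads
\[
z=\tanh\Big(\frac{x_X}{1+w}-\frac{x_Y}{1-w}\Big).
\]
Let $z_0$ be the solution for the single shock $(X,a,0)$. It vanishes outside $(0,1]$ and equals $\varphi'$ on that interval, where
\[
\varphi(t)=at-\tfrac12a^2t^2+a^3\big(\tfrac12t^3-\tfrac13t\big)+O(a^4).
\]
Adding the shock $(Y,b,\tau)$ changes $z$ only on $(\tau,\tau+1]$. On this interval put $y(t)=\int_\tau^t(z-z_0)$. The two shocks do not interact when $\tau>2$. Hence $K_X(X,n;Y,n')=J_{n,n'}/8$, where
\[
J_{n,n'}=\int_0^2[a^nb^{n'}]\,\big(1-z_0(\tau)\big)\,y(\tau+1)\,d\tau .
\]
Exchanging the alternatives gives $K_X(Y,2;X,3)=-J_{2,3}/8$. We compute $y$ in two stages.

\emph{While both shocks are remembered.} For $\tau<t<1$,
\[
y'=\tanh\Big(\frac a{1+\varphi+y}-\frac b{1-\varphi-y}\Big)-\varphi',\qquad y(\tau)=0.
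\]
Write $y=by_1+b^2y_2+b^3y_3+\cdots$ and $s=t-\tau$. Matching coefficients gives the following polynomials, which can be checked by differentiation:
\begin{align*}
-y_1={}&s+a\tau s+a^2\big[(\tfrac12\tau^2-1)s+\tau s^2+\tfrac56s^3\big]\\
&+a^3\big[(\tfrac12\tau^3+\tfrac23\tau)s+(\tfrac43-\tfrac12\tau^2)s^2-\tfrac{11}6\tau s^3-\tfrac{13}{12}s^4\big]+O(a^4),\\
y_2={}&\tfrac12s^2+a\big[-s+\tfrac32\tau s^2+\tfrac56s^3\big]
+a^2\big[-\tau s+\tfrac94\tau^2s^2+\tfrac{11}6\tau s^3\big]\\
&+a^3\big[(\tfrac43-\tfrac32\tau^2)s+(\tfrac{11}4\tau^3-\tfrac92\tau)s^2+(\tfrac{59}{12}\tau^2-\tfrac{37}9)s^3\\
&\qquad+\tfrac{59}{12}\tau s^4+\tfrac{137}{60}s^5\big]+O(a^4),\\
y_3={}&\tfrac13s-\tfrac12s^3+a\big[\tau s+\tfrac43s^2-\tfrac52\tau s^3-\tfrac{13}{12}s^4\big]\\
&+a^2\big[(\tfrac32\tau^2-\tfrac43)s+\tfrac{16}3\tau s^2+(\tfrac{37}9-\tfrac{25}4\tau^2)s^3\\
&\qquad-\tfrac{13}2\tau s^4-\tfrac{137}{60}s^5\big]+O(a^3).
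\end{align*}

\emph{After the first shock is forgotten.} For $\max(1,\tau)<t<\tau+1$, put $G=(1-\int_{t-1}^tz_0)^{-1}$ and $r=\max(2-t,0)$. Then
\[
G=1+ar+a^2\big(\tfrac32r^2-r\big)+a^3\big(\tfrac52r^3-\tfrac72r^2+\tfrac76r\big)+O(a^4).
\]
The equation is now $y'=-\tanh\big(bG/(1-Gy)\big)$, that is,
\[
y_1'=-G,\qquad y_2'=-G^2y_1,\qquad y_3'=-G^2y_2-G^3y_1^2+\tfrac13G^3 .
\]
If $\tau<1$, the initial values at $t=1$ are those of the first stage with $s=1-\tau$. If $\tau>1$, they are zero at $t=\tau$.

Integrate these equations in turn up to $t=\tau+1$ and multiply by $1-z_0(\tau)$. The resulting integrands of $J_{3,2}$ and $J_{2,3}$ are polynomials in $\tau$ on $(0,1)$ and in $2-\tau$ on $(1,2)$. The table lists their coefficients multiplied by $360$, followed by the exact integral over each interval.
\begin{center}\small
\begin{tabular}{@{}llrrrrrrr@{}}
\toprule
&&\multicolumn{6}{c}{$360\times$ coefficient of degree}&\\
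&variable&0&1&2&3&4&5&integral\\
\midrule
$a^3b^2$&$\tau$&$-118$&$-570$&$2310$&$-2080$&$825$&$-399$&$-109/720$\\
$a^3b^2$&$2-\tau$&$0$&$0$&$210$&$-350$&$-120$&$303$&$18/720$\\
$a^2b^3$&$\tau$&$88$&$-570$&$-1560$&$4400$&$-2715$&$303$&$-219/720$\\
$a^2b^3$&$2-\tau$&$0$&$0$&$90$&$90$&$-210$&$-159$&$-32/720$\\
\bottomrule
\end{tabular}
\end{center}
Thus $J_{3,2}-J_{2,3}=(-91+251)/720=2/9$. By Lemma \ref{shocks}(b), the coefficient of $\kappa_X\sigma_Y^2$ in $A_{X,3}$ is $1/36$.

The log-odds of a probability $1/2+x$ are $4x+\frac{16}3x^3+O(x^5)$. At order $k^{-3}$ the cubic term involves only variances. The required coefficient is therefore $4/36=1/9$.
\end{proof}

\subsection{Cycles with large payoffs}
\label{app4}

\begin{proof}[Proof of Theorem \ref{large}]
First allow arbitrary priors $a_i$ and constant responses $\xi_i$, and put $b_i=a_i+\xi_i$. In the menu $\{i,j\}$ the choices form alternating runs of independent lengths. While a run of $i$ is shorter than $k$, both alternatives are remembered, and the run continues with probability $\alpha=e^{b_i}/(e^{b_i}+e^{b_j})$. Afterwards it continues with probability $e^{b_i}/(e^{b_i}+e^{a_j})$. Its mean length is therefore
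\[
R_{ij}=\sum_{n=0}^{k-1}\alpha^n+\alpha^{k-1}e^{b_i-a_j},
\]
and the long-run odds of $i$ against $j$ are $R_{ij}/R_{ji}$.

Take
\[
(b_1,b_2,b_3)=(6,3,0)\,h,\qquad(\xi_1,\xi_2,\xi_3)=(6k+1,\ 3k-1,\ -7)\,h,
\]
and let $h\to\infty$ with $k$ fixed. For $d=b_i-b_j>0$ we have $R_{ij}\sim k+e^{d+\xi_j}$ and $R_{ji}\sim1+e^{\xi_i-kd}$. Consequently
\[
\frac{R_{12}}{R_{21}}\sim e^h,\qquad
\frac{R_{23}}{R_{32}}\to k,\qquad
\frac{R_{31}}{R_{13}}\sim\frac{e^h}k.
\]
Fix $h$ so large that the three inequalities of the theorem hold.

It remains to make each prior equal to the expected payoff. Let $X_i$ pay $\xi_i$ with probability $1-\delta$ and $\xi_i+(a_i-\xi_i)/\delta$ with probability $\delta$. Then $\E X_i=a_i$. For a given pair of these lotteries, let $\nu_\delta$ be the stationary law of the last $k$ choices. Let $Q$ be the transition matrix of the last $k$ choices in the model with constant responses.

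With probability at least $1-k\delta$ no exceptional payoff is remembered, and then the next choice follows $Q$. Hence $\|\nu_\delta-\nu_\delta Q\|_{TV}\le k\delta$. Since $Q$ is finite and irreducible, $\nu_\delta$ converges to its unique invariant law as $\delta\to0$. So the three strict inequalities hold for $X_1,X_2,X_3$ when $\delta$ is small.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allais, M. (1953). Le comportement de l'homme rationnel devant le risque. \emph{Econometrica} 21, 503--546.

Block, H. D., Marschak, J. (1960). Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}. Stanford University Press.

Bush, R. R., Mosteller, F. (1955). \emph{Stochastic Models for Learning}. Wiley.

Denrell, J. (2007). Adaptive learning and risk taking. \emph{Psychological Review} 114, 177--187.

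Denrell, J., March, J. G. (2001). Adaptation as information restriction: the hot stove effect. \emph{Organization Science} 12, 523--538.

Fudenberg, D., Lanzani, G., Strack, P. (2026). Limited memory, learning, and stochastic choice. Working paper.

Haupt, A., Narayanan, A. (2022). Risk preferences of learning algorithms. arXiv:2205.04619.

Luce, R. D. (1959). \emph{Individual Choice Behavior}. Wiley.

March, J. G. (1996). Learning to be risk averse. \emph{Psychological Review} 103, 309--319.

Nie, X., Tian, X., Taylor, J., Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. arXiv:1708.01977.

Osawa, M. (2026). Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539.

Perepelitsa, M. (2019a). RPS(1) preferences. arXiv:1901.04995.

Perepelitsa, M. (2019b). A model of discrete choice based on reinforcement learning under short-term memory. arXiv:1908.06133.

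Shin, J., Ramdas, A., Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397.

von Neumann, J., Morgenstern, O. (1947). \emph{Theory of Games and Economic Behavior}. Princeton University Press.

Wang, L., Chen, Y., Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

Xu, K., Yun, S.-Y. (2019). Reinforcement with fading memories. arXiv:1907.12227.

\endgroup
\end{document}
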